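# Prediction-Powered Shrinkage Without Harm: A Sharp Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

Prediction-Powered Inference (PPI) uses machine learning predictions to stretch a small labeled sample, and shrinkage across parallel problems stretches it further. Power-tuned PPI and its shrinkage extensions promise, asymptotically, to do no worse than the labeled sample means. We determine when this promise can be kept in finite samples, for every predictor and for label distributions with finite, unknown and unequal variances. The answer depends on the *balance* of the problems: the share of the classical risk that remains after the two noisiest problems are deleted. With an odd number $n\ge3$ of labels per problem, the critical balance is $4/(n+1)^2$. At any level above it, we construct an estimator that strictly dominates the sample means. As the number of problems grows, it also matches the best linear combination of labeled and predicted means. At any level below it, and with enough problems, the sample means are admissible, so every use of the predictions does harm somewhere. For even $n$, we locate the threshold up to a factor $1+O(n^{-2})$.

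## 1. Introduction

Many studies can afford only a few trusted labels for each question they ask, while model predictions are nearly free. PPI (Angelopoulos et al., 2023a) turns such predictions into control variates, and power tuning (Angelopoulos et al., 2023b) discounts them when they are poor. When many means are estimated together, Prediction-Powered Adaptive Shrinkage (`PAS`; Li & Ignatiadis, 2025) also uses the predictions as a shrinkage target.

Much of the appeal of these methods is that they appear safe: an analyst who adopts them should lose nothing relative to the sample means. This guarantee is asymptotic. Mani et al. (2025) show that power tuning can increase the risk in finite samples. The guarantee for `PAS` averages over a prior, assumes fourth moments, and has an $o(1)$ remainder. By contrast, the James–Stein estimator that inspired `PAS` improves on the sample means at every parameter value, but that result is for Gaussian data.

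In this work, we ask when a guarantee of the James–Stein kind survives in the model-free, heteroscedastic setting of compound PPI. Our contributions are:

1. We construct Prediction-Powered Dominating Shrinkage (`PDS`), which strictly dominates the sample means above an explicit balance level (Theorem 5.1). It needs no symmetry, no known variances and no moments beyond the second. With 19 labels per problem, two problems may carry 98% of the classical risk.

2. We prove a matching converse (Theorem 5.2). Below that level and with enough problems, the only estimator that is never worse than the sample means is the vector of sample means itself. For $m$ problems, the critical ratio of largest to smallest variance has order $mn^2$.

3. We combine exact safety with the asymptotic gains of empirical Bayes (Theorem 6.1). One estimator dominates the sample means in finite samples and, for every prior with finite second moments, asymptotically matches oracle linear shrinkage and the Bayes rule based on $n-1$ labels.

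## 2. Preliminaries and Notation

### 2.1 Compound Prediction-Powered Estimation

There are $m\ge3$ problems and a fixed predictor $f$. Problem $j$ has labeled data $(X_{ij},Y_{ij})_{i\le n_j}$ and unlabeled data $(\tilde X_{ij})_{i\le N_j}$.

**Assumption 2.1 (Sampling).** All observations are independent. The labeled pairs of problem $j$ have a common law $\eta_j$, and its unlabeled covariates follow the $X$-marginal of $\eta_j$. Its labels have mean $\theta_j$ and variance $\sigma_j^2<\infty$.

Write $\bar Y_j$ for the *classical estimator*, the mean of the labels. Write $\bar Z_j^f$ and $\tilde Z_j^f$ for the mean predictions on the labeled and unlabeled data. The estimators of Li & Ignatiadis (2025) have the form
$$\omega_j\{\bar Y_j+\lambda_j(\tilde Z_j^f-\bar Z_j^f)\}+(1-\omega_j)\tilde Z_j^f. \tag{1}$$
The compound risk is $\mathcal R_m(\hat{\boldsymbol\theta})=m^{-1}\mathbb E_{\boldsymbol\eta}\|\hat{\boldsymbol\theta}-\boldsymbol\theta\|^2$. Only in Section 6 do we draw the $\eta_j$ iid from a prior, and we then write $\mathcal B_m$ for the average of $\mathcal R_m$.

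### 2.2 Balance

Put $v_j=\sigma_j^2/n_j$ and $V=\sum_jv_j=m\mathcal R_m(\bar{\boldsymbol Y})$.

**Definition 2.2.** Let $\operatorname{rest}(v)$ be the sum of the entries of $v$ other than the two largest. The *balance* is $\operatorname{rest}(v)/V$. The class $\mathcal P_b$ consists of all $\boldsymbol\eta$ with $V>0$ and balance at least $b$.

We delete two problems because two Gaussian means admit no uniform improvement (Stein, 1956). The threshold involves
$$\Lambda_n=\Big\lfloor\frac{(n+1)^2}{4}\Big\rfloor,\qquad \Lambda_n^-=\begin{cases}\Lambda_n,&n\text{ odd},\\ \Lambda_n-1,&n\text{ even}.\end{cases}$$
These numbers come from Lukács's inequality (Szegő, 1975, §7.72): every polynomial $\pi$ of degree at most $n-1$ that is nonnegative on $[0,1]$ satisfies
$$\pi(0)\le\Lambda_n\int_0^1\pi(p)\,dp. \tag{2}$$

## 3. Guiding Principles & Prior Work

The estimator $\bar{\boldsymbol Y}-ah$ has total risk
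$$V-2a\,\mathbb E\langle\bar{\boldsymbol Y}-\boldsymbol\theta,h\rangle+a^2\,\mathbb E\|h\|^2.$$
We call the two expectations the *gain* and the *cost* of the correction $h$. A small $a$ gives domination if the gain exceeds a fixed multiple of the cost throughout the model.

**Shrinkage beyond the Gaussian model.** James & Stein (1961) and Shinozaki (1984) obtain non-Gaussian domination using known variances and information on fourth moments. Other results assume spherical or sign symmetry (Brandwein & Strawderman, 2012; Xu, 1997). Berger & Bock (1976) allow unknown unequal variances for Gaussian data. Even with known Gaussian variances, spherically symmetric shrinkage needs $V>2\max_jv_j$ (Bock, 1975), whereas our classes allow $V/\max_jv_j$ close to one. Closest to our technique, Fathi et al. (2022) analyze shrinkage through the zero-bias transform of Goldstein & Reinert (1997), with error terms that measure non-normality. We pair this transform with an unbiased estimate of its density, which removes the error terms.

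**Obstructions.** Stein's paradox cannot occur for unrelated problems with finite sample spaces (Gutmann, 1982), and the sample mean is admissible in the unrestricted nonparametric model (Meeden et al., 1985). Some restriction is therefore needed. A restriction on variances is hard to exploit, because variance can hide in outliers too rare to be observed.

**Where the threshold comes from.** Take a problem whose labels equal $T$ with probability $p$ and $0$ otherwise, and a correction that vanishes on constant samples. Its gain per unit variance is a polynomial $J(p)$ of degree at most $n-1$ with $\int_0^1J=0$. If we normalize so that $J\ge-1$, then (2) gives $J(0)\le\Lambda_n-1$. So a share $b$ of variance hidden in rare outliers can pay for losses on the rest only if $(\Lambda_n-1)b\ge1-b$, that is, $b\ge1/\Lambda_n$. Our theorems show that this two-point calculation governs the full nonparametric problem.

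**Compound estimation with predictions.** Recent work learns recalibrations across tasks (Emmenegger et al., 2026), develops risk estimates for binomial data (Chen & Lei, 2025), and studies normal approximations in empirical Bayes (Chen et al., 2026). To our knowledge, this literature contains no model-free finite-sample domination result. Section 6 uses the held-out replicate idea of Johns (1957) and Ignatiadis et al. (2023).

Our estimator combines three corrections, each covering a weakness of the others.

| Correction | Source of gain | Weakness |
|---|---|---|
| Pairwise | Three problems with visible variance | Misses hidden variance; costly under heavy tails |
| Outlier | Variance hidden far in the tails | Can lose on visible variance |
| Kurtosis | Heavy tails | Can lose on light tails |

## 4. Prediction-Powered Dominating Shrinkage

Fix $r\ge3$ with $n_j\ge r$ for all $j$. From problem $j$, take $r$ disjoint blocks of $k_j=\lfloor n_j/r\rfloor$ labels and set
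$$U_{ij}=(k_jn_j)^{-1/2}\sum_{l\in\text{block }i}(Y_{lj}-\tilde Z_j^f),\qquad i\in[r]. \tag{3}$$
In this section we condition on the unlabeled data. The entries of $U$ are then independent. Those in column $j$ are iid, with variance $v_j$ and mean $\xi_j=\sqrt{k_j/n_j}\,(\theta_j-\tilde Z_j^f)$. Define
$$\varepsilon_{ij}=U_{ij}-\xi_j,\qquad s_j=\sum_iU_{ij}^2,\qquad w_j=\sum_i(U_{ij}-\bar U_j)^2,$$
and put $S=\sum_js_j$, $W=\sum_jw_j$ and $S_{jk}=S-s_j-s_k$. We read $0/0$ as $0$.

### 4.1 The Across Problem Stage

The zero-bias kernel of column $j$ is $\kappa_j(y)=\mathbb E[\varepsilon_{1j}\mathbf 1\{U_{1j}>y\}]$. For every Lipschitz $\phi$,
$$\mathbb E[\varepsilon_{1j}\phi(U_{1j})]=\int\phi'\kappa_j,\qquad 0\le\kappa_j\le\tfrac12\sqrt{v_j},\qquad\int\kappa_j=v_j. \tag{4}$$
The kernel is unknown, but two observations estimate it without bias:
$$\hat\kappa_j(y)=\tfrac12|U_{1j}-U_{2j}|\,\mathbf 1\{U_{1j}\wedge U_{2j}\le y<U_{1j}\vee U_{2j}\}.$$
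Letting two problems exchange these estimates gives a model-free form of the divergence identity of Stein (1981).

**Lemma 4.1.** Let $F=(F_1,F_2):\mathbb R^2\to\mathbb R^2$ be bounded with bounded continuous derivatives. For $j\ne k$,
$$\mathbb E\Big[\varepsilon_{1j}\!\int\!F_1(U_{1j},y)\hat\kappa_k(y)\,dy+\varepsilon_{1k}\!\int\!F_2(x,U_{1k})\hat\kappa_j(x)\,dx\Big]=\iint\operatorname{div}F(x,y)\,\kappa_j(x)\kappa_k(y)\,dx\,dy.$$

A field with nonnegative divergence thus has nonnegative gain under all distributions. We apply this to the James–Stein field in every coordinate plane:
$$h_j^{\rm pair}=\sum_{k\ne j}\mathbf 1\{S_{jk}>0\}\int\frac{U_{1j}}{U_{1j}^2+y^2+S_{jk}}\,\hat\kappa_k(y)\,dy. \tag{5}$$

### 4.2 The Within Problem Stage

Let $P_k$ be the Legendre polynomials, and set
$$\pi(p)=\begin{cases}\big\{\ell^{-1}\sum_{k=0}^{\ell-1}(2k+1)P_k(1-2p)\big\}^2,&r=2\ell-1,\\[2pt] 4\Lambda_r^{-2}\{(\Lambda_r-1)(1-p)+p\}\,P_\ell'(1-2p)^2,&r=2\ell.\end{cases}$$
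This polynomial has degree $r-1$. Orthogonality, together with $P_k(\pm1)=(\pm1)^k$ and $\int_{-1}^1P_\ell'^2=2P_\ell'(1)=\ell(\ell+1)$, gives
$$\pi\ge0\text{ on }[0,1],\qquad\int_0^1\pi=1,\qquad\pi(0)=\Lambda_r^-,\qquad\pi(1)=1.$$
Expand $J=\pi-1$ as $J(p)=\sum_{k=0}^{r-1}d_k\binom{r-1}{k}p^k(1-p)^{r-1-k}$. Then $\sum_kd_k=0$, $d_0=\Lambda_r^--1$ and $d_{r-1}=0$. For $u\in\mathbb R^r$, let $u^\pm=\max(\pm u,0)$, let the subscript $(k)$ select the $k$th largest entry, and put
$$\Gamma(u)=\frac1r\sum_{k=1}^rd_{k-1}\{(u^+)_{(k)}-(u^-)_{(k)}\}.$$
For $r=3$ and positive data, $\Gamma$ is the gap between the two largest observations. With the slowly varying cutoff $\chi(t)=(1+\beta\log t)_+$, where $0<\beta\le1$, define
$$h_j^{\rm out}=\chi(w_j/S)\,\Gamma(U_{1j},\dots,U_{rj}),\qquad h_j^{\rm kur}=\frac{(U_{1j}-U_{2j})^2\,(U_{1j}+U_{2j}-2U_{3j})}{\sum_l(U_{1l}^2+U_{2l}^2)}.$$
For positive constants $a_0,a_1,a_2$, the estimator is
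$$\hat\theta_j^{\rm PDS}=\bar Y_j-a_0\sqrt{n_j/k_j}\;h_j,\qquad h=h^{\rm pair}+a_1(h^{\rm out}+a_2h^{\rm kur}). \tag{6}$$

## 5. The Sharp Threshold

Our first result is the finite-sample guarantee.

**Theorem 5.1 (Domination).** Fix $r\ge3$ and $b>1/\Lambda_r^-$. There are $\beta,a_0,a_1,a_2,c>0$, depending only on $(r,b)$, with the following property. For all $m\ge3$, all $n_j\ge r$, every predictor $f$ and every $\boldsymbol\eta\in\mathcal P_b$, `PDS` has strictly smaller risk than $\bar{\boldsymbol Y}$, and
$$\mathcal R_m(\hat{\boldsymbol\theta}^{\rm PDS})\le\mathcal R_m(\bar{\boldsymbol Y})-c\,\frac{\mathcal R_m(\bar{\boldsymbol Y})^2}{\mathcal R_m(\bar{\boldsymbol Y})+\mathcal R_m(\tilde{\boldsymbol Z}^f)}.$$

The fraction is the improvement achieved by the oracle convex combination of $\bar{\boldsymbol Y}$ and $\tilde{\boldsymbol Z}^f$. So `PDS` always secures a fixed share of the oracle improvement. The converse applies to all estimators, with no equivariance or smoothness assumption.

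**Theorem 5.2 (Admissibility).** Let $m\ge3$, $n_j=n\ge3$ and $N_j<\infty$. Suppose that
$$b<\frac{m-2}{m-1}\cdot\frac1{\Lambda_n}\qquad\text{and}\qquad R>(m-1)(\Lambda_n-1).$$
If $\mathcal R_m(\hat{\boldsymbol\theta})\le\mathcal R_m(\bar{\boldsymbol Y})$ for every $\boldsymbol\eta\in\mathcal P_b$ with $\max_j\sigma_j^2\le R\min_j\sigma_j^2$, then $\hat{\boldsymbol\theta}=\bar{\boldsymbol Y}$ on every dataset.

**Corollary 5.3.** Let $n_j=n\ge3$. Let $b_n^*$ be the infimum of the levels $b$ at which, for every $m$, some estimator has strictly smaller risk than $\bar{\boldsymbol Y}$ throughout $\mathcal P_b$. Then
$$b_n^*=\frac4{(n+1)^2}\quad(n\text{ odd}),\qquad\frac1{\Lambda_n}\le b_n^*\le\frac1{\Lambda_n-1}\quad(n\text{ even}).$$
If instead the variances are positive with ratio at most $R$, then $\bar{\boldsymbol Y}$ is strictly dominated for $R<(m-2)(\Lambda_n^--1)/2$ and admissible for $R>(m-1)(\Lambda_n-1)$.

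This follows from the two theorems with $r=n$, since a variance ratio at most $R$ implies balance at least $(m-2)/(2R+m-2)$. For $m=100$ and $n=19$, the critical ratio lies between 4,851 and 9,801.

The threshold is caused by the absence of tail assumptions, as the next result shows.

**Proposition 5.4.** If the labels have kurtosis at most a known $\bar\kappa$, then $h^{\rm pair}$ alone gives the conclusion of Theorem 5.1 for all $b>0$ and $n_j\ge2$, with constants depending on $(b,\bar\kappa)$.

**Remark 5.5 (Other baselines).** If the means $\mu_j=\mathbb E f(X_{1j})$ are known, we may apply Theorem 5.1 to $Y_{ij}-\lambda_j(f(X_{ij})-\mu_j)$. This strictly improves power-tuned PPI for any fixed $\lambda_j$, including the oracle values. For finite $N_j$, applying it to $Y_{ij}-f(X_{ij})$ with target zero, and then adding $\tilde Z_j^f$, strictly improves vanilla PPI. In both cases, balance refers to the transformed labels.

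## 6. Asymptotic Efficiency Without Harm

The constant $c$ is small. Its main use is as a budget: the guaranteed gain of `PDS` can pay for the errors made while tuning a more aggressive estimator.

Let $n_j=n\ge3$ and $N_j=N$. Let $D_j$ collect the labels and predictions of problem $j$, and let $D_{j,-i}$ omit its $i$th labeled pair. A *leave-one-out rule* estimates $\theta_j$ by $n^{-1}\sum_ig_i(D_{j,-i})$ with square-integrable $g_i$. Given a prior, let $\mathcal B^{\rm LOO}$ be the infimum of the Bayes risks of these rules. They include (1) for all common values $(\lambda,\omega)$, as well as $\mathbb E[\theta_j\mid D_{j,-1}]$. If second moments are supplied, as `PAS` assumes, we may append them to $D_j$, and the class then includes the oracle `PAS` rule.

Fix a sequence $g^{(0)}=0,g^{(1)},\dots$ that is uniformly dense among $n$-tuples of continuous, compactly supported functions. By inserting zeros, arrange that $|g_i^{(k)}|\le k$. Put
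$$\psi_j^{(k)}=\frac1n\sum_ig_i^{(k)}(D_{j,-i}),\qquad\hat\Delta_k=\sum_j\Big\{(\psi_j^{(k)})^2-\frac2n\sum_i(\bar Y_j-Y_{ij})\,g_i^{(k)}(D_{j,-i})\Big\}.$$
Let $\nu=\lceil m^{1/10}\rceil$, and let $\hat k$ minimize $\hat\Delta_k$ over $0\le k\le\nu$. Let $A$ be the event that, for each $i=1,2,3$,
$$\sum_j(Y_{ij}-\tilde Z_j^f)^2\le\nu m\qquad\text{and}\qquad\sum_{j\equiv i\ (\mathrm{mod}\ 3)}(Y_{1j}-Y_{2j})^2\ge m/\nu. \tag{7}$$
Take `PDS` and $c$ from Theorem 5.1 with $r=n$. With $\epsilon_m=30n^2\nu^4/\sqrt m$ and $\alpha_m=\min(1,2\epsilon_m/c)$, define
$$\hat{\boldsymbol\theta}^{\rm Ada}=\alpha_m\hat{\boldsymbol\theta}^{\rm PDS}+(1-\alpha_m)(\bar{\boldsymbol Y}-\mathbf 1_A\boldsymbol\psi^{(\hat k)}).$$

**Theorem 6.1.** Let $b>1/\Lambda_n^-$. For every predictor $f$:

(i) $\mathcal R_m(\hat{\boldsymbol\theta}^{\rm Ada})<\mathcal R_m(\bar{\boldsymbol Y})$ for all $m\ge3$ and $\boldsymbol\eta\in\mathcal P_b$.

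(ii) $\mathcal R_m(\hat{\boldsymbol\theta}^{\rm Ada})\le(1+C_{n,b}\,m^{-1/10})\,\mathcal R_m(\bar{\boldsymbol Y})$ for all $\boldsymbol\eta$, balanced or not.

(iii) $\limsup_{m\to\infty}\mathcal B_m(\hat{\boldsymbol\theta}^{\rm Ada})\le\mathcal B^{\rm LOO}$ for every prior under which $Y_{ij}$ and $f(X_{ij})$ have finite second moments.

## 7. Conclusion

Predictions can be used across many problems with no finite-sample harm, provided the problems other than the two noisiest carry a share of the risk bounded above a threshold of about $4/n^2$. This condition is sharp. Our constants are not optimized, and we make no claim about practical gains at moderate $m$. The exact threshold for even $n$ or fixed $m$ remains open, as does the boundary case. The converse uses labels of unbounded range, so a known bound on the labels might lower the threshold.

---

## Appendix A. Proofs of the Domination Results

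We condition on the unlabeled data. If $V=0$, all corrections vanish almost surely, so assume $V>0$. Write
$$G(h)=\sum_{i,j}\mathbb E[\varepsilon_{ij}h_j],\qquad\mathcal E=\sum_{i,j}\varepsilon_{ij}^2,\qquad Q=V+\|\boldsymbol\xi\|^2=\sum_j\mathbb EU_{1j}^2,$$
$$M=\frac{V^2}{Q},\qquad K=\sum_j\mathbb E\frac{\varepsilon_{1j}^4}{\varepsilon_{1j}^2+Q}.$$
Both $M$ and $K$ are at most $V$. For $L\ge2$, define the visible and hidden variances
$$\tilde v_j=\int_{|y|\le L\sqrt Q}\kappa_j(y)\,dy,\qquad V_{\rm hid}=V-\sum_j\tilde v_j.$$
Constants $C$ depend only on $r$, and subscripts indicate further dependence. We will bound the cost above, and the gain below, by multiples of $M+K$.

### A.1 A Self-Normalized Bound

**Lemma A.1.** Let $r\ge2$. Every array satisfies $W/S\le(V+2\mathcal E)/Q$. Moreover,
$$\mathbb E[W/S]\le(2r+1)V/Q,\qquad\mathbb E[W^2/S]\le\mathbb E[\mathcal EW/S]\le C(M+K).$$

*Proof.* Since $W\le\min(S,\mathcal E)$, we have $W/S\le2\mathcal E/(S+\mathcal E)$. Also $r\|\boldsymbol\xi\|^2\le2(S+\mathcal E)$, so $(W/S)\|\boldsymbol\xi\|^2\le2\mathcal E$. Adding $(W/S)V\le V$ proves the pointwise bound, and taking expectations gives the next. Finally,
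$$\frac{\mathcal EW}{S}\le\sum_{i,j}\varepsilon_{ij}^2\Big\{\min\Big(1,\frac{2\varepsilon_{ij}^2}{Q}\Big)+\frac{V+2(\mathcal E-\varepsilon_{ij}^2)}{Q}\Big\}.$$
By independence, the expectation is at most $4rK+r(2r+1)M$. ∎

### A.2 The Pairwise Correction

*Proof of Lemma 4.1.* The two-sample formula for a covariance gives
$$\kappa_k(y)=\tfrac12\mathbb E\big[(U_{1k}-U_{2k})(\mathbf 1\{U_{1k}>y\}-\mathbf 1\{U_{2k}>y\})\big]=\mathbb E\hat\kappa_k(y).$$
By independence, Fubini's theorem and (4), the first term in the lemma equals $\iint\partial_xF_1\,\kappa_j\kappa_k$. Likewise, the second equals $\iint\partial_yF_2\,\kappa_j\kappa_k$. ∎

**Lemma A.2.** Let $r\ge2$. Then $\mathbb E\|h^{\rm pair}\|^2\le C(M+K)$ and $G(h^{\rm pair})\ge0$. If $\operatorname{rest}(\tilde v)\ge\alpha V$ with $\alpha>0$, then $G(h^{\rm pair})\ge c_1M$, where $c_1>0$ depends only on $(r,\alpha,L)$.

*Proof.* **Step 1: Cost.** By Lemma A.1, it suffices to show $\|h^{\rm pair}\|^2\le CW^2/S$. Note that $\int\hat\kappa_k\le w_k$. Any $y$ in the convex hull of column $k$ satisfies $s_k\le2ry^2+3rw_k$. Hence, throughout the integrals in (5),
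$$S\le2r(U_{1j}^2+y^2+S_{jk})+3rW.$$
If $W\le S/(6r)$, this gives $|h_j^{\rm pair}|\le4r|U_{1j}|W/S$, which suffices.

Otherwise it is enough to show $\|h^{\rm pair}\|^2\le CS$. The terms with $w_k\le S_{jk}$ have $2S_{jk}\ge W-w_j$, so together they contribute at most $2|U_{1j}|$ to coordinate $j$. In any remaining term, $w_k$ strictly exceeds all but at most one of the other $w_l$. At most two indices $k$ have this property. For each of them, extending the integral to $\mathbb R$ bounds the square of term $(j,k)$ by
$$\frac{Cw_kU_{1j}^2}{U_{1j}^2+S_{jk}}\le\frac{Cw_kU_{1j}^2}{\sum_{l\ne k}U_{1l}^2}.$$
The sum over $j\ne k$ is at most $CS$.

**Step 2: The exact gain.** Coordinate $j$ depends on column $j$ only through $U_{1j}$. Condition on the columns other than $j,k$. When $S_{jk}>0$, apply Lemma 4.1 to $F=(x,y)/(x^2+y^2+S_{jk})$, whose divergence is $2S_{jk}/(x^2+y^2+S_{jk})^2$. Summing gives, over ordered pairs,
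$$G(h^{\rm pair})=\sum_{j\ne k}\iint\mathbb E\frac{S_{jk}}{(x^2+y^2+S_{jk})^2}\,\kappa_j(x)\kappa_k(y)\,dx\,dy\ \ge0. \tag{8}$$

**Step 3: A lower bound.** Put $q_l=\mathbb E[U_{1l}^2/(1+U_{1l}^2/Q)^2]$. Since $\mathbb E[S_{jk}\mid U_{1l}]\le U_{1l}^2+rQ$, conditional Jensen gives
$$\mathbb E\frac{S_{jk}}{(2L^2Q+S_{jk})^2}\ge\sum_{l\ne j,k}\mathbb E\frac{U_{1l}^2}{\{(2L^2+r)Q+U_{1l}^2\}^2}\ge\frac{\sum_{l\ne j,k}q_l}{(2L^2+r)^2Q^2}.$$
For each $l$, the sum of $\tilde v_j\tilde v_k$ over distinct $j,k\ne l$ is at least $\operatorname{rest}(\tilde v)^2$. Restricting (8) to $|x|,|y|\le L\sqrt Q$ therefore yields
$$G(h^{\rm pair})\ge\frac{\alpha^2V^2}{(2L^2+r)^2Q^2}\sum_lq_l.$$

It remains to show $Q\le C_{\alpha,L}\sum_lq_l$. Let $\phi$ clip to $[-L\sqrt Q,L\sqrt Q]$, and let $T=\sum_l\mathbb E\phi(U_{1l})^2$. By (4) and Cauchy–Schwarz, $\alpha V\le\sum_l\tilde v_l\le\sqrt{VT}$. Since $|\phi(U_{1l})-\xi_l|\le|\varepsilon_{1l}|$, we also have $\|\boldsymbol\xi\|\le\sqrt T+\sqrt V$. Thus $Q\le C_\alpha T$. Finally, $\phi(u)^2\le(1+L^2)u^2/(1+u^2/Q)$, so Cauchy–Schwarz gives $T\le(1+L^2)(Q\sum_lq_l)^{1/2}$. ∎

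### A.3 The Outlier Correction

**Lemma A.3.** We have $\mathbb E\|h^{\rm out}\|^2\le C_\beta(M+K)$, and
$$G(h^{\rm out})\ge\Lambda_r^-V_{\rm hid}-V-C(\beta+L^{-2})V, \tag{9}$$
$$G(h^{\rm out})\ge-C_\beta(M+\sqrt{MK}). \tag{10}$$

*Proof.* **Step 1: Regularity and cost.** The function $\Gamma$ is Lipschitz and vanishes on constant vectors, so $|\Gamma(U_{\cdot j})|\le C\sqrt{w_j}$. The cutoff vanishes below $t_\beta=e^{-1/\beta}$, so $\chi(t)^2\le t/t_\beta$ on $[0,1]$. Hence $\|h^{\rm out}\|^2\le C_\beta W^2/S$, and Lemma A.1 bounds the cost.

Where $w_j>0$, the gradient of $\log(w_j/S)$ in column $j$ has norm at most $4/\sqrt{w_j}$. Thus $h_j^{\rm out}$, which is continuous, is $C$-Lipschitz in that column. Its derivative in $U_{1j}$ satisfies
$$|\partial_1h_j^{\rm out}-\chi\,\partial_1\Gamma|\le C\beta\quad\text{almost everywhere}. \tag{11}$$

Fix $j$ with $v_j>0$, and drop this index from $U,\xi,\varepsilon,\kappa,v,w$. For almost every $y$,
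$$r\,\partial_1\Gamma(y,U_2,\dots,U_r)=d_I,$$
where $I$ counts the $i\ge2$ with $U_i>y$ if $y>0$, and those with $U_i<y$ if $y<0$. Let $p(y)$ be the probability of the corresponding event for one observation. Since $I$ is binomial, $\mathbb Ed_I=J(p(y))$. By symmetry, column $j$ contributes $r\,\mathbb E[\varepsilon_1h_j^{\rm out}]$ to the gain. Put $z=(\varepsilon_2,\dots,\varepsilon_r)$.

**Step 2: Decoupling the cutoff.** Let $t(y)$ and $t_0(y)$ be the values of $w/S$ when the column is replaced by $(y,U_2,\dots,U_r)$ and by $(y,\xi,\dots,\xi)$, respectively. Between these two arrays, each of $\sqrt w$ and $\sqrt S$ changes by at most $\|z\|$. All four values are at least $\delta(y)=\min(|y-U_2|,|y-\xi|)/\sqrt2$. Using $\log(1+x)\le\sqrt x$,
$$|\chi(t(y))-\chi(t_0(y))|\le4\beta\sqrt{\|z\|/\delta(y)}.$$
For any $u$, splitting at $|y-u|=\sqrt v$ and using (4) gives $\int\kappa(y)|y-u|^{-1/2}dy\le3v^{3/4}$. Also $\mathbb E\|z\|^{1/2}\le(rv)^{1/4}$. So the expected difference of the cutoffs, integrated against $\kappa$, is at most $C\beta v$.

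Now $t_0(y)$ is independent of column $j$. By (4) and (11),
$$r\,\mathbb E[\varepsilon_1h_j^{\rm out}]\ge\int\mathbb E[\chi(t_0(y))]\,J(p(y))\,\kappa(y)\,dy-C\beta v.$$

**Step 3: Proof of (9).** The factor multiplying $\kappa(y)$ is always at least $-1$. Suppose $|y|>L\sqrt Q$. Then $p(y)\le L^{-2}$, so $J(p(y))\ge\Lambda_r^--1-CL^{-2}$. In the array defining $t_0(y)$,
$$w=(1-1/r)(y-\xi)^2\ge y^2/6,\qquad\mathbb ES\le y^2+rQ\le(1+r)y^2.$$
Jensen's inequality gives $\mathbb E\chi(t_0(y))\ge1-C\beta$. So for such $y$ the factor is at least $\Lambda_r^--1-C(\beta+L^{-2})$. Integrating and summing over $j$ proves (9).

**Step 4: Proof of (10).** Let $H(x,z)$ be the value of $h_j^{\rm out}$ when column $j$ has errors $(x,z)$, with the other columns unchanged. Then $H(0,0)=0$. Since $d_0,d_{r-1}\ge0$, the map $x\mapsto\Gamma(\xi+x,\xi,\dots,\xi)$ is nondecreasing, so $xH(x,0)\ge0$. Also $\mathbb E[\varepsilon_1H(0,z)]=0$. Therefore
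$$\mathbb E[\varepsilon_1h_j^{\rm out}]\ge-\mathbb E|\varepsilon_1\Theta|,\qquad\Theta=H(\varepsilon_1,z)-H(\varepsilon_1,0)-H(0,z).$$
The Lipschitz property gives $|\Theta|\le C\min(|\varepsilon_1|,\|z\|)$. Applying Lemma A.1 to the three arrays shows that $\Theta=0$ unless $V+2\mathcal E\ge t_\beta Q$. That inequality requires one of the events
$$E_1=\{V+2(\mathcal E-\varepsilon_1^2)\ge t_\beta Q/2\},\qquad E_2=\{4\varepsilon_1^2\ge t_\beta Q\}.$$

The event $E_1$ is independent of $\varepsilon_1$ and has probability at most $C_\beta V/Q$. It contributes at most $C_\beta vV/Q$ to $\mathbb E|\varepsilon_1\Theta|$.

On $E_2$ we have $1\le C_\beta\,\varepsilon_1^2/\sqrt{Q(\varepsilon_1^2+Q)}$. Cauchy–Schwarz then gives $\mathbb E[|\varepsilon_1|\mathbf 1_{E_2}]\le C_\beta\sqrt{vK/Q}$. Since $z$ is independent of $\varepsilon_1$ and $\mathbb E\|z\|\le\sqrt{rv}$, this event contributes at most $C_\beta v\sqrt{K/Q}$. Summing over $j$ proves (10). ∎

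### A.4 The Kurtosis Correction

**Lemma A.4.** We have $\mathbb E\|h^{\rm kur}\|^2\le C(M+K)$ and $G(h^{\rm kur})\ge K/8-21M$.

*Proof.* Let primes denote quantities computed from the first two rows, and put $\varphi_j=(U_{1j}-U_{2j})^2/S'$. Then $\sum_j\varphi_j=2W'/S'\le2$, and Lemma A.1 gives $\sum_jv_j\mathbb E\varphi_j\le10M$. The third row is independent of the first two, so
$$G(h^{\rm kur})=\sum_j\mathbb E\big[\varphi_j\{(\varepsilon_{1j}+\varepsilon_{2j})^2-2v_j\}\big],$$
$$\mathbb E\|h^{\rm kur}\|^2=\sum_j\mathbb E\big[\varphi_j^2\{(\varepsilon_{1j}+\varepsilon_{2j})^2+4v_j\}\big]\le8\,\mathbb E[\mathcal E'W'/S']+80M.$$
Lemma A.1 now bounds the cost. For the gain, note that $\mathbb E[S'\mid U_{1j}]\le4(\varepsilon_{1j}^2+Q)$. By conditional Cauchy–Schwarz,
$$\mathbb E[\varphi_j(\varepsilon_{1j}+\varepsilon_{2j})^2\mid U_{1j}]=\mathbb E\Big[\frac{(\varepsilon_{1j}^2-\varepsilon_{2j}^2)^2}{S'}\,\Big|\,U_{1j}\Big]\ge\frac{(\varepsilon_{1j}^2-v_j)^2}{4(\varepsilon_{1j}^2+Q)}.$$
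Since $(x-y)^2\ge x^2/2-y^2$, the expectations sum to at least $K/8-M/4$. ∎

### A.5 Proof of Theorem 5.1

**Step 1: Choosing constants.** Fix $b_1\in(1/\Lambda_r^-,b)$ and put $\gamma=\Lambda_r^-b_1-1>0$. Choose $\beta$ and $L$ so that $C(\beta+L^{-2})\le\gamma/2$ in (9). Set $a_2=\gamma/84$ and $g=h^{\rm out}+a_2h^{\rm kur}$.

**Step 2: Much hidden variance.** Suppose $V_{\rm hid}\ge b_1V$. By (9) and Lemma A.4,
$$G(g)\ge\gamma V/2-21a_2V=\gamma V/4\ge\gamma(M+K)/8.$$
In addition, $G(h^{\rm pair})\ge0$.

**Step 3: Little hidden variance.** Suppose $V_{\rm hid}<b_1V$. Then
$$\operatorname{rest}(\tilde v)\ge\operatorname{rest}(v)-V_{\rm hid}\ge(b-b_1)V,$$
so $G(h^{\rm pair})\ge c_1M$. By (10), Lemma A.4 and Young's inequality, $G(g)\ge a_2K/16-C_1M$ for some $C_1=C_1(r,b)>0$. Choose $a_1=c_1/(2C_1)$.

**Step 4: Conclusion.** In both cases $G(h)\ge c_2(M+K)$. With or without balance, $\mathbb E\|h\|^2\le C_2(M+K)$. Here $c_2,C_2>0$ depend only on $(r,b)$.

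By (3), $\bar Y_j-\theta_j$ equals $\sqrt{k_j/n_j}\sum_i\varepsilon_{ij}$ plus a centered term independent of $U$. Since $n_j/k_j\le2r$,
$$\mathbb E\|\hat{\boldsymbol\theta}^{\rm PDS}-\boldsymbol\theta\|^2\le V-2a_0G(h)+2ra_0^2\,\mathbb E\|h\|^2.$$
Take $a_0=c_2/(2rC_2)$ and $c=a_0c_2$. With $B=\|\boldsymbol\theta-\tilde{\boldsymbol Z}^f\|^2\ge\|\boldsymbol\xi\|^2$, we obtain, conditionally on the unlabeled data,
$$\mathbb E\|\hat{\boldsymbol\theta}^{\rm PDS}-\boldsymbol\theta\|^2\le\begin{cases}V-cV^2/(V+B),&\boldsymbol\eta\in\mathcal P_b,\\ C_bV,&\text{for all }\boldsymbol\eta.\end{cases} \tag{12}$$
Averaging over the unlabeled data gives strict domination, and Jensen's inequality in $B$ gives the stated bound. ∎

### A.6 Proof of Proposition 5.4

Use $r=2$ and $h=h^{\rm pair}$. Block sums have kurtosis at most $\kappa_0=\max(\bar\kappa,3)$, so $K\le\kappa_0M$. By (4) and monotone convergence, $\int(y-\xi_j)^2\kappa_j(y)\,dy=\mathbb E\varepsilon_{1j}^4/3$. Hence $V_{\rm hid}\le\kappa_0V/(L-1)^2$, which is at most $bV/2$ for large $L$. Apply Lemma A.2 with $\alpha=b/2$ and repeat Step 4 above. ∎

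## Appendix B. Proof of Theorem 5.2

**Step 1: Reduction to labels.** Fix finitely supported covariate laws, and let the labels be independent of the covariates. Average $\hat{\boldsymbol\theta}$ over the covariates and over permutations of the labels within each problem. The result $\boldsymbol\delta$ depends only on the unordered labels. By the Rao–Blackwell decomposition,
$$\mathbb E\|\hat{\boldsymbol\theta}-\boldsymbol\theta\|^2=\mathbb E\|\boldsymbol\delta-\boldsymbol\theta\|^2+\mathbb E\|\hat{\boldsymbol\theta}-\boldsymbol\delta\|^2.$$
It suffices to prove $\boldsymbol\delta=\bar{\boldsymbol Y}$. The last term must then vanish whenever the label laws satisfy the theorem's constraints. Every dataset has positive probability under some finitely supported model of this form with equal label variances, and such a model satisfies those constraints.

Let $\mathcal F$ be the set of all $m$-tuples $P$ of finitely supported label laws. Write
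$$\Sigma(P)=\sum_j\sigma_j^2,\qquad\Delta(P)=n\,\mathbb E_P\|\boldsymbol\delta-\boldsymbol\theta\|^2-\Sigma(P).$$
Let $\delta_k^{i,T}$ be $\delta_k$ evaluated after the first $i$ labels of problem $k$ are replaced by $T$. We measure how strongly $\boldsymbol\delta$ can discount an outlier by
$$\rho_k(P)=\liminf_{T\to\infty}\mathbb E_P\big[(n\delta_k^{1,T}/T)^2\big],\qquad\Omega=\sup_{k,\,P\in\mathcal F}(1-\rho_k(P))_+\in[0,1].$$
By the hypotheses, we can choose $\alpha>0$ with
$$\alpha<\frac1{\Lambda_n-1}\le\frac13,\qquad\frac{m-2}{m-1}\cdot\frac{\alpha}{1+\alpha}>b,\qquad\frac{m-1}{\alpha}<R.$$

**Step 2: Rare outliers restore balance.** We claim that
$$\Delta(P)\le\alpha\,\Omega\,\Sigma(P)\qquad\text{for every }P\in\mathcal F. \tag{13}$$
By continuity in the atom probabilities, assume $\Sigma=\Sigma(P)>0$. Put $u=\alpha\Sigma/(m-1)$ and $u_k=(u-\sigma_k^2)_+$. The largest variance is at least $\Sigma/m\ge u$, so $\sum_ku_k\le\alpha\Sigma$.

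Form $P^T$ by replacing each label of problem $k$ with $T$, independently with probability $u_k/T^2$. As $T\to\infty$, the means converge to those of $P$, and the variances converge to $\max(\sigma_k^2,u)$. The limiting balance is at least $(m-2)u/\{(1+\alpha)\Sigma\}>b$. The limiting variance ratio is at most $\Sigma/u<R$. Hence $\Delta(P^T)\le0$ for large $T$.

In the risk under $P^T$, keep the event of no replacement. Also keep the loss in coordinate $k$ on the event of exactly one replacement, located in problem $k$. This event has probability $(1+o(1))\,nu_k/T^2$. Thus
$$0\ge\liminf_{T\to\infty}\Delta(P^T)\ge\Delta(P)+\sum_{k:\,u_k>0}u_k(\rho_k(P)-1)\ge\Delta(P)-\alpha\Omega\Sigma,$$
which is (13).

**Step 3: No outlier can be discounted.** Fix $k$ and $P$ with $\rho_k(P)<1$. Now replace each label of problem $k$ with $T$ with a fixed probability $p\in[0,1]$. The number $I$ of replacements is $\mathrm{Bin}(n,p)$. The new $k$th mean is $T(p+o(1))$, and the new total variance is $T^2\{p(1-p)+o(1)\}$.

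Put $e_T(i)=\mathbb E_P[\delta_k^{i,T}]/T$. Applying (13) to the new law, and then Jensen's inequality given $I$, yields
$$n\,\mathbb E\{e_T(I)-p-o(1)\}^2\le(1+\alpha\Omega)\,p(1-p)+o(1).$$
Taking $p=1/2$ shows that $e_T$ is bounded. Pass to a sequence of $T$ that attains $\rho_k(P)$ and along which $e_T\to e$. Then $(ne(1))^2\le\rho_k(P)$, and
$$n\,\mathbb E\{e(I)-p\}^2\le(1+\alpha\Omega)\,p(1-p)\qquad\text{for all }p\in[0,1]. \tag{14}$$

In particular, $e(0)=0$ and $e(n)=1$. So the polynomial $H(p)=\mathbb E[I/n-e(I)]$ vanishes at $0$ and $1$, and $H'(0)=1-ne(1)$. The binomial score identity gives $\mathbb E[(I-np)(I/n-e(I))]=p(1-p)H'(p)$. Expanding the square, the left side of (14) is at least $p(1-p)\{1-2H'(p)\}$.

It follows that $\alpha\Omega+2H'$ is nonnegative on $[0,1]$. It has degree at most $n-1$ and integral $\alpha\Omega$. By (2),
$$1-\rho_k(P)\le1-(ne(1))^2\le2H'(0)\le(\Lambda_n-1)\,\alpha\,\Omega.$$
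Taking the supremum gives $\Omega\le(\Lambda_n-1)\alpha\Omega$, so $\Omega=0$. By (13), $\Delta\le0$ on all of $\mathcal F$.

**Step 4: The unrestricted model.** We finish with the classical stepwise Bayes argument (Gutmann, 1982; Meeden et al., 1985). Suppose $g=\bar{\boldsymbol Y}-\boldsymbol\delta$ is nonzero somewhere. Among datasets where it is nonzero, choose one minimizing $\sum_j|A_j|$, where $A_j$ is the set of values observed in problem $j$. Restrict to laws on these sets, with atom probabilities $p_{ja}$. By minimality, only datasets $y$ that contain every value of every $A_j$ contribute to
$$\Delta(P)/n=\sum_yP(y)\big\{\|g(y)\|^2-2\langle\bar{\boldsymbol Y}(y)-\boldsymbol\theta,\,g(y)\rangle\big\}.$$
Integrate against the improper density $\prod_{j,a}p_{ja}^{-1}$ on the product of simplices. Each contributing $y$ has finite positive mass. Its posterior is a product of Dirichlet laws, under which $\boldsymbol\theta$ has mean $\bar{\boldsymbol Y}(y)$. The cross terms therefore vanish and the integral is positive, contradicting $\Delta\le0$. ∎

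## Appendix C. Proof of Theorem 6.1

In Steps 1–3 we condition on $\boldsymbol\eta$ and the unlabeled data, and define $B$ as in (12). If $V=0$, the estimator equals $\boldsymbol\theta$ almost surely, so assume $V>0$.

**Step 1: Selection error.** Let $\Delta_k=\|\bar{\boldsymbol Y}-\boldsymbol\psi^{(k)}-\boldsymbol\theta\|^2-\|\bar{\boldsymbol Y}-\boldsymbol\theta\|^2$. Then
$$\hat\Delta_k-\Delta_k=\frac2n\sum_i\sum_j(Y_{ij}-\theta_j)\,g_i^{(k)}(D_{j,-i}).$$
For fixed $i$ and $k\le\nu$, the summands are independent and centered, with total variance at most $\nu^2nV$. By Minkowski's inequality, $\Xi=\max_{k\le\nu}|\hat\Delta_k-\Delta_k|$ satisfies $\mathbb E\Xi^2\le4n\nu^3V$. The definition of $\hat k$, together with $\hat\Delta_0=0$, gives
$$\Delta_{\hat k}\le\Xi,\qquad\Delta_{\hat k}\le\Delta_k+2\Xi\quad(k\le\nu). \tag{15}$$

**Step 2: The probability of $A$.** The second condition in (7) involves three independent groups of problems. Markov's inequality gives $\mathbb P(A)\le(2n\nu V/m)^3$. If $B>4\nu m$, the first condition forces $\|Y_{i\cdot}-\boldsymbol\theta\|^2\ge B/4$ in three independent rows, so $\mathbb P(A)\le(4nV/B)^3$.

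Put $z=\max\{V,m,B/(4\nu)\}$. In every case $\mathbb P(A)\le(2n\nu V/z)^3$. Since $z\ge m$ and $V+B\le5\nu z$,
$$\mathbb P(A)\le\frac{200\,n^3\nu^5}{m}\cdot\frac{V^3}{(V+B)^2}.$$

**Step 3: Finite-sample risk.** By (15) and Cauchy–Schwarz, the total risk of $\bar{\boldsymbol Y}-\mathbf 1_A\boldsymbol\psi^{(\hat k)}$ exceeds $V$ by at most
$$\{\mathbb P(A)\,\mathbb E\Xi^2\}^{1/2}\le\epsilon_m\frac{V^2}{V+B}.$$
On $\mathcal P_b$, convexity of the loss and (12) bound the total risk of $\hat{\boldsymbol\theta}^{\rm Ada}$ by $V-\tfrac12\alpha_mc\,V^2/(V+B)$. This proves (i). Without balance, they give the bound $(1+C_b\alpha_m+\epsilon_m)V$. Since $\alpha_m$ and $\epsilon_m$ are $O(m^{-1/10})$, this proves (ii).

**Step 4: Asymptotic risk.** Now integrate over the prior. If $\mathbb E\sigma_1^2=0$, the risk is zero. Otherwise the law of large numbers gives $\mathbb P(A)\to1$. Step 1 gives $\mathbb E\Xi=O(\nu^{3/2}\sqrt m)=o(m)$. For fixed $k$, the iid average $\Delta_k/m$ converges in $L^1$ to its mean. By (12), (15), convexity and $\alpha_m\to0$,
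$$\limsup_{m\to\infty}\mathcal B_m(\hat{\boldsymbol\theta}^{\rm Ada})\le\mathbb E(\bar Y_1-\psi_1^{(k)}-\theta_1)^2\qquad\text{for every }k.$$
The classical estimator is itself a leave-one-out rule. Continuous, compactly supported functions are dense in $L^2$ of every Borel probability measure on Euclidean space. Hence the rules $\bar Y_1-\psi_1^{(k)}$ approximate every leave-one-out rule in $L^2$, and taking the infimum over $k$ proves (iii). ∎
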